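# Lipschitz Hyperparameter Optimization Beyond Doubling Spaces: $\sqrt{\log T}$ Batches Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The BLiE algorithm of Feng, Luo, Huang and Wang tunes hyperparameters in a cube with simple regret $O(T^{-1/(z+\beta)})$ and $O(\log\log T)$ batches. Here $T$ is the training budget, $z$ is the zooming dimension, and $\beta$ describes the speed of training. We determine how much of this parallelism survives in a general metric space. For every $z>0$, we show that (i) over spaces of covering dimension $D>z$, the optimal budget for accuracy $\epsilon$ with a fixed number $B$ of batches is $\Theta(\epsilon^{-(z+\beta+(D-z)/B)})$; (ii) over these spaces, the BLiE rate takes $\Theta(\sqrt{\log T})$ batches; (iii) over arbitrary compact spaces, it takes $\Theta(\log T)$ batches. The lower bounds cover randomized algorithms with adaptive batch sizes. The upper bounds come from a new algorithm that evaluates many resolutions in one batch. The $\Theta(\sqrt{\log T})$ law also holds for cumulative regret in stochastic Lipschitz bandits.

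## 1 Introduction

Training runs are slow but can be launched together, so a hyperparameter optimization (HPO) method is judged by its number of sequential batches as well as by its budget. Feng, Luo, Huang and Wang (2023) model HPO as a pure-exploration Lipschitz bandit. Their algorithm BLiE attains simple regret $O(T^{-1/(z+\beta)})$ with $O(\log T)$ batches, and a better sequence of resolutions reduces this to $O(\log\log T)$. They work on the cube, and appeal to Assouad's embedding theorem for other *doubling* spaces. These are the spaces in which every ball is covered by a bounded number of balls of half the radius.

The zooming dimension makes sense without doubling, and functional hyperparameters need not be doubling. The piecewise linear noise schedules tuned in that paper are an example, when compared in the supremum norm (Section 6.1). We therefore ask how many batches the BLiE rate requires in general. For $z>0$ the answer is as follows.

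| Arm space | Batches for the rate $T^{-1/(z+\beta)}$ |
|---|---|
| Cube (Feng et al., 2023) | $O(\log\log T)$ |
| Finite covering dimension $D>z$ | $\Theta(\sqrt{\log T})$ |
| Metric entropy $O(\log^p(1/r))$, $1\le p\le2$ | $\Theta((\log T)^{p/2})$ |
| Arbitrary compact space | $\Theta(\log T)$ |

Each $\Theta$ stands for an upper bound on every space in the class and a lower bound on one fixed space, valid for all large $T$. Three points accompany the table.

- **The trade-off is tight.** With finite covering dimension and fixed $B$, our bounds agree up to a constant factor. With too few batches, the loss exceeds every power of $\log T$.
- **A new algorithm is needed.** BLiE uses one resolution per batch. On our space, every such scheme needs $\Omega(\log T)$ batches to reach the optimal resolution.
- **The obstruction also occurs in a convex space.** With countably many real hyperparameters of geometrically decreasing importance, every polynomial rate takes $\Omega(\log T)$ batches.

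## 2 Related Works

**Hyperparameter Optimization:** The training model goes back to Successive Halving and Hyperband (Jamieson and Talwalkar, 2016; Li et al., 2018). Fiegel et al. (2020) prove that the exponent $1/(z+\beta)$ is optimal for sequential multi-fidelity optimization on partitions of bounded arity. Theorem 2(a) below is the analogous baseline for our space. De Montbrun and Gerchinovitz (2024) treat certified sequential algorithms. Our algorithm retains nodes by rank, as do Successive Halving and SequOOL (Bartlett et al., 2019).

**Batched and Lipschitz Bandits:** Kleinberg et al. (2019) obtain zooming regret bounds in arbitrary metric spaces with fully sequential feedback. Their lower bounds hide the optimum in nested balls, as ours do. Batch complexity $\Theta(\log\log T)$ is known for finitely many arms (Perchet et al., 2016; Gao et al., 2019) and for Lipschitz bandits on cubes (Feng, Huang and Wang, 2022). Recent work on cubes handles unknown zooming dimension (Feng, 2026) and limited memory (Lyu and Huang, 2026).

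**Search in Rounds:** Brânzei et al. (2026) study $B$-round local search on graphs with $N$ vertices. They use separators and spanning trees to prove bounds governed by $N^{1/B}$, and our heavy nodes play a role similar to their separators. Revealing a hidden object one layer per round is a standard lower bound method (Nemirovski, 1994; Balkanski and Singer, 2018).

**Our advantages:** The batch bounds that we know for Lipschitz bandits assume a doubling space, and the lower bounds are of order $\log\log T$. We remove the assumption and prove exponentially larger lower bounds, with matching algorithms.

## 3 Preliminaries: Batched Pure Exploration in Metric Spaces

### 3.1 Lipschitz Bandits Model

The arm space $(\mathcal X,\rho)$ is a known compact metric space of diameter at most $1$. The limit loss $\mu$ is $1$-Lipschitz, with minimum $\mu^*$ at a point $x^*$. Put $\Delta_x=\mu(x)-\mu^*$ and $S(r)=\{x:\Delta_x\le r\}$. Logarithms are in base $2$, and $r_k=2^{-k}$.

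In the *training model*, the $t$-th unit of budget spent on $x$ reveals $\ell(x,t)$, where
$$|\ell(x,t)-\mu(x)|\le t^{-1/\beta}$$
for a given $\beta>0$. Training may be paused and resumed. This is our default model. We also consider the *Gaussian model*, in which each unit returns an independent $\mathcal N(\mu(x),1)$ sample and we set $\beta=2$.

### 3.2 Zooming Dimension and Covering Dimension

For $Y\subseteq\mathcal X$, let $P_k(Y)$ be the largest size of a subset of $Y$ whose pairwise distances exceed $r_k$. Fix $z>0$ (written $d_z$ in the BLiE paper) and $C_z\ge10$, both known to the learner. An instance is *admissible* if
$$P_k(S(16r_k))\le K_k:=C_z2^{zk}\qquad\text{for all }k\ge0.$$
This is the packing form of the zooming condition, as in Feng, Huang and Wang (2022). We write $\kappa=z+\beta$.

The space has *covering dimension at most $D$* if $P_k(\mathcal X)=O(2^{Dk})$. Constants denoted by $c,C,C'$ never depend on $n$, $B$ or $T$.

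### 3.3 Batched Feedback

In each batch the learner assigns budgets to arms, and it sees the results when the batch ends. It may randomize, and it may choose the size of a batch from earlier results.

Let $T_B(\mathcal X,n)$ be the least total budget with which an algorithm using at most $B$ batches outputs an arm of gap at most $2^{-n}$, with probability at least $2/3$ on every admissible instance. By Markov's inequality, expected gap $2^{-n}/3$ also requires this much budget.

## 4 Algorithm

We first build a tree of depth $n$. For $0\le k\le n$, the nodes of level $k$ are the points of a maximal set $V_k$ with pairwise distances exceeding $r_k$. Every arm is within $r_k$ of $V_k$, and $V_0$ is a single root. Give each node of $V_{k+1}$ a parent in $V_k$ at distance at most $r_k$. We call the nodes of $V_n$ *leaves*. To *evaluate* a node of level $k$ is to train it to length $\lceil2^{\beta k}\rceil$, which estimates its limit loss within $r_k$.

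The algorithm maintains a set $U_i$ of candidate leaves and a set $F_i$ of nodes at level $n_i=n-B+i$. It shrinks $U_i$ by evaluating the nodes that have many candidates below them. It advances $F_i$ by one level per batch. The parameters are
$$R=\frac{P_n(\mathcal X)}{2^{zn}},\qquad g=\max\{1,\;R^{1/B}2^{-\kappa(B-1)/4}\},$$
$$g_i=g\,2^{\kappa(B-i)/2},\qquad Q_i=g_i\sum_{k=1}^{n_i}K_k.$$

**Algorithm 1: Batched Heavy-node Exploration (BHE)**

1. **Input.** Depth $n$ and number of batches $1\le B\le n$. Set $U_1=V_n$ and $F_1=\emptyset$.
2. For $i=1,\dots,B-1$:
   - Call a node of level $1,\dots,n_i$ *heavy* if it has more than $|U_i|/Q_i$ descendants in $U_i$, and *light* otherwise.
   - In one batch, evaluate all heavy nodes and all nodes of $F_i$.
   - At each level $k$, sort these nodes by increasing observed loss. *Keep* the longest initial segment that has at most $K_{k+1}$ children in total. Always keep the root.
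   - Let $F_{i+1}$ be the set of children of kept nodes of level $n_i$.
   - Let $U_{i+1}$ be the set of leaves in $U_i$ that lie below a light node with a kept parent.
3. In batch $B$, evaluate $U_B\cup F_B$.
4. **Output** the leaf $\widetilde x^*$ with the smallest observed loss.

When $B=n$ we may instead start from $U_1=\emptyset$ and $F_1=V_1$. We call this the *level-by-level* version. It is a rank-based analogue of BLiE with edge lengths $2^{-i}$.

## 5 Theoretical Results

We first bound the budget of BHE and prove a lower bound for all algorithms. We then combine the two, compare BHE with BLiE, and treat cumulative regret.

### 5.1 Upper Bound of BHE

**Theorem 1.** *On every compact space and every admissible instance, BHE outputs an arm with $\Delta_{\widetilde x^*}\le3r_n$. Its budget is at most*
$$C\,2^{\kappa n}\max\Big\{1,\;\big(P_n(\mathcal X)2^{-zn}\big)^{1/B}\,2^{-\kappa(B-1)/4}\Big\},$$
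*where $C$ depends only on $z,C_z,\beta$. The level-by-level version has the same accuracy with budget at most $C2^{\kappa n}$. In particular, budget $C2^{\kappa n}$ suffices with at most*
$$\min\Big\{n,\;2+2\sqrt{\kappa^{-1}\log P_n(\mathcal X)}\Big\}$$
*batches.*

Fix a leaf $v_n^*$ within $r_n$ of $x^*$, and let $v_k^*$ be its ancestor at level $k$. The proof rests on the next lemma, which says that this path is never lost. Both statements are proved in Appendix A.

**Lemma 1.** *For each $i\le B$, either $v_n^*\in U_i$ or $v_{n_i}^*\in F_i$. Moreover $|F_i|\le K_{n_i}$, and $|U_{i+1}|\le|U_i|/g_i$ for $i<B$.*

### 5.2 Lower Bound for All Batched Algorithms

**Definition 1.** Let $G:\{0,1,\dots\}\to[0,\infty)$ be nondecreasing. For integers $k,h\ge0$, put
$$b_{k,0}=1,\qquad b_{k,h}=2^{\lfloor G(k)/h\rfloor}\ \ (h\ge1),\qquad A_{k,h}=\lfloor2^{zk-h}/b_{k,h}\rfloor.$$
A *cluster of type $(k,h)$* is a copy of the set of words $\{1,\dots,b_{k,h}\}^{h+1}$, and $k$ is its *scale*. Two of its words that first differ at position $j$ are at distance $2^{-k-4j}$.

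The space $\mathcal X_G$ consists of $A_{k,h}$ clusters of each type, and one extra point $o$, regarded as a cluster of scale $\infty$. Points in different clusters, of scales $k$ and $k'$, are at distance $2^{-\min\{k,k'\}}$.

This is an ultrametric of diameter at most $1$. Summing over $h$ shows that scale $k$ has at most $2\cdot2^{zk}$ clusters and at most $2\cdot2^{zk+G(k)}$ points. The points of scale at least $l$, including $o$, form a set of diameter at most $r_l$. Hence $\mathcal X_G$ is compact, and
$$P_l(\mathcal X_G)\le C\,2^{zl+G(l)}.\tag{1}$$

**Theorem 2.** *The following hold in both the training model and the Gaussian model.*

*(a) For all large $n$ and all $B$, we have $T_B(\mathcal X_G,n)\ge c\,2^{\kappa n}$.*

*(b) Let $m,B\ge1$ be integers and $k=n-5-4mB\ge0$. If $\frac{G(k)}{mB}+mB+3\le zk$, then*
$$\log T_B(\mathcal X_G,n)\ge\kappa k+\frac{G(k)}B-2mB-8.$$

We now construct the hard instances. Fix a type $(k,h)$ with $A_{k,h}\ge1$. Write $A=A_{k,h}$, $b=b_{k,h}$ and $\delta_j=2^{-k-4j}$, and let $Y_1,\dots,Y_A$ be the clusters of this type. For a choice $w=(w_1,\dots,w_A)$ of hidden words $w_a\in Y_a$, define
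$$f_w(x)=\max\Big\{\delta_{h+1},\,\min_{a'}\rho(x,w_{a'})\Big\},\qquad\mu_{w,a}(x)=\min\{f_w(x),\,\rho(x,w_a)\}.$$
Both functions are $1$-Lipschitz. They agree except at $w_a$, where $\mu_{w,a}=0$. Under $\mu_{w,a}$, every other arm has gap at least $\delta_{h+1}$.

Put $\tau=\delta_1^{-\beta}$. For either function $\mu$, use the learning curves
$$\ell(x,t)=\begin{cases}\max\{\delta_1,\mu(x)\},&t\le\tau,\\ \mu(x),&t>\tau.\end{cases}$$
These obey the training model, since $\delta_1\le t^{-1/\beta}$ for $t\le\tau$.

**Lemma 2.** *Every $\mu_{w,a}$ is admissible.*

*Proof.* Each point of $S(16r_l)$ is within $16r_l$ of a hidden word. We cover all such points by sets of diameter at most $r_l$.

- One set covers all points of scale at least $l$.
- Consider a cluster of scale $k'<l$ other than $Y_1,\dots,Y_A$. It is at distance at least $2^{-k'}$ from every hidden word, so it matters only if $k'\ge l-4$. In that case its diameter is at most $2^{-k'-4}\le r_l$. There are at most $8\cdot2^{zl}$ such clusters.
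- Suppose $k<l$, and consider $Y_{a'}$. The hidden word nearest to any of its points is $w_{a'}$. Let $j\ge1$ be least with $\delta_j\le16r_l$. The relevant words agree with $w_{a'}$ before position $j$. Grouping them by their $j$-th letter gives at most $b$ sets of diameter at most $\delta_{j+1}\le r_l$. (If $j>h+1$, only $w_{a'}$ is relevant.) Over all $a'$, this gives at most $Ab\le2^{zl}$ sets.

Thus $P_l(S(16r_l))\le10\cdot2^{zl}$. ∎

The next lemma limits the learner to $m$ new letters per batch, unless it can afford to test $m+1$ letters in a constant fraction of the clusters.

**Lemma 3.** *Suppose $A\ge8$ and $h=mB$ for an integer $m\ge0$. Consider, in either model, a $B$-batch algorithm with budget $T\le Ab^{m+1}\tau/128$. On some instance $\mu_{w,a}$, it outputs $w_a$ with probability at most $1/2$.*

*Proof.* We may assume that the algorithm respects its budget and batch limits on every history. Draw the hidden words independently and uniformly. Put $T_0=8T/A$, so that
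$$T_0\,\tau^{-1}b^{-(m+1)}\le1/16.\tag{2}$$
Let $\mathcal E_a$ be the event that the algorithm requests a total budget above $T_0$ in $Y_a$, or outputs an arm of $Y_a$. Write $\mathbb P_0$ and $\mathbb P_a$ for probabilities under $f_w$ and $\mu_{w,a}$, including the draw of $w$. At most $A/8+1$ of the events $\mathcal E_a$ occur in any run. So we can fix $a$ with $\mathbb P_0(\mathcal E_a)\le1/4$. It suffices to show $\mathbb P_a(\mathcal E_a)\le1/2$.

Stop the algorithm just before it executes a batch that would take its spending in $Y_a$ above $T_0$. The stopped transcript determines $\mathcal E_a$.

We compare both environments with a *censored* one. Outside $Y_a$, the two environments agree and do not depend on $w_a$, and the censored environment answers as they do. For $x\in Y_a$ and batch $i$, define
$$\nu_i(x)=\max\{\delta_{im+1},\,\rho(x,w_a)\}.$$
In the censored Gaussian model, a pull of $x$ in batch $i$ has mean $\nu_i(x)$. In the censored training model, $x$ shows $\delta_1$ up to length $\tau$. If it first passes that length in batch $i$, it shows $\nu_i(x)$ from then on.

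Call $x\in Y_a$ *lucky in batch $i$* if its first $im+1$ letters agree with those of $w_a$. We use two facts.

1. If $x$ is not lucky in batch $i$, then $\nu_i(x)=f_w(x)=\mu_{w,a}(x)$. In all cases these three values lie in $[0,\delta_1]$.
2. The function $\nu_i$ depends only on the first $im$ letters of $w_a$. In the censored run, the requests up to and including batch $i$ are therefore independent of letters $(i-1)m+1,\dots,im+1$. Given these requests, each arm requested in batch $i$ is lucky with probability at most $b^{-(m+1)}$.

In the training model, at most $T_0/\tau$ arms of $Y_a$ pass length $\tau$. By Fact 2 and (2), the probability in the censored run that one of them is lucky in the batch where it passes is at most $1/16$. If none is, Fact 1 shows that the three stopped transcripts coincide.

In the Gaussian model, apply the chain rule to the joint law of $w$ and the stopped transcript. Only lucky pulls contribute, and each contributes at most $\delta_1^2/2$. The Kullback–Leibler divergence of the censored law from either true law is thus at most
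$$\tfrac12\delta_1^2\,T_0\,b^{-(m+1)}\le1/32.$$
By Pinsker's inequality, both total variation distances are at most $1/8$.

In both models, $\mathbb P_a(\mathcal E_a)\le\mathbb P_0(\mathcal E_a)+1/4\le1/2$. The same bound then holds for some fixed $w$. ∎

*Proof of Theorem 2.* Take $h=mB$ and $k=n-5-4h$. Then $\delta_{h+1}=2^{-(n-1)}$, so $w_a$ is the only acceptable output. Whenever $A\ge8$, Lemmas 2 and 3 give
$$T_B(\mathcal X_G,n)\ge Ab^{m+1}2^{\beta k-7}.$$
For (a), take $m=0$, so that $b=1$ and $A=\lfloor2^{z(n-5)}\rfloor$. For (b), the hypothesis gives $A\ge8$. The claim then follows from $Ab\ge2^{zk-mB-1}$ and $b^m\ge2^{G(k)/B-m}$. ∎

### 5.3 The Optimal Communication Bound

For $D>z$, let $\mathcal X^D$ denote $\mathcal X_G$ with $G(k)=(D-z)k$. By (1), its covering dimension is at most $D$.

**Theorem 3.** *For all large $n$ and all $B\ge1$, every space $\mathcal X$ of covering dimension at most $D$ satisfies*
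$$T_B(\mathcal X,n)\le C\,2^{\kappa n}\big(1+2^{(D-z)n/B-\kappa B/4}\big).$$
*Conversely, in both models,*
$$T_B(\mathcal X^D,n)\ge c\,2^{\kappa n}\big(1+2^{(D-z)n/B-C'B}\big).$$

*Proof.* The upper bound is Theorem 1 with depth $n+2$, using the level-by-level version if $B\ge n+2$.

For the lower bound, let $m=\lceil2(D-z)/z\rceil$. If $B\le\sqrt n$ and $n$ is large, then $G(k)/(mB)\le zk/2$ and $mB+3\le zk/2$. Since $k=n-O(B)$, Theorem 2(b) gives
$$\log T_B(\mathcal X^D,n)\ge\kappa n+(D-z)n/B-C'B.$$
Combine this with Theorem 2(a). We may assume $C'\ge D-z$. Then for $B>\sqrt n$ we have $(D-z)n/B-C'B\le0$, and Theorem 2(a) alone suffices. ∎

For fixed $B$, the minimax simple regret on $\mathcal X^D$ is therefore
$$\Theta\Big(T^{-1/\left(z+\beta+\frac{D-z}B\right)}\Big).$$
At $B=1$ this is the uniform search rate $T^{-1/(D+\beta)}$. The overhead in Theorem 3 becomes bounded when $B$ reaches order $\sqrt n$, that is, order $\sqrt{\log T}$.

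The next theorem, proved in Appendix B, gives the third row of the table. Its case $p=2$, together with the level-by-level algorithm, gives the fourth.

**Theorem 4.** *Let $1\le p\le2$. If $\log P_n(\mathcal X)=O(n^p)$, then $O(n^{p/2})$ batches suffice for $T_B(\mathcal X,n)=O(2^{\kappa n})$. Conversely, there are such a space and a constant $\theta>0$ for which*
$$T_B(\mathcal X,n)\ge2^{\kappa n+\theta n^{p/2}}$$
*whenever $n$ is large and $B\le\theta n^{p/2}$.*

**Remark 1.** The assumption $z>0$ is necessary. For $z=0$, budget $O(2^{\beta n})$ and $O(\log n)$ batches suffice on every compact space. See Appendix B.

### 5.4 Comparison with BLiE

The direct extension of BLiE to a metric space is *uniform refinement*. It chooses levels $0=k_0<k_1<\dots<k_B=n$, possibly adaptively. In batch $i$ it partitions the surviving region into cells of diameter at most $r_{k_i}$, and trains one arm per cell to length $\lceil2^{\beta k_i}\rceil$. It eliminates the cells whose loss exceeds the best by more than $4r_{k_i}$.

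**Theorem 5.** *There are an admissible instance on $\mathcal X^D$ and a constant $s$ with the following property. For large $n$ and $B\le n/(2s)$, every uniform refinement to level $n$ spends at least $c\,2^{(D+\beta)(n-sB)}$.*

With $o(n)$ batches, uniform refinement thus has the same budget exponent as uniform search. It needs $\Omega(n)$ batches to run within the budget that BHE achieves with $O(\sqrt n)$. The proof is in Appendix C.

### 5.5 Cumulative Regret

In the Gaussian model with horizon $T$, the cumulative regret is $\sum_{t\le T}\Delta_{x_t}$, where $x_t$ is the $t$-th arm pulled.

**Theorem 6.** *On every space of finite covering dimension, an algorithm with $O(\sqrt{\log T})$ batches has expected regret*
$$O\Big(T^{\frac{z+1}{z+2}}(\log T)^{\frac1{z+2}}\Big)$$
*on all admissible instances. On $\mathcal X^D$, there is $c>0$ such that, for large $T$, every algorithm with at most $c\sqrt{\log T}$ batches has expected regret at least $T^{\frac{z+1}{z+2}}\,2^{\sqrt{\log T}}$ on some admissible instance.*

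The upper bound is the rate of the sequential zooming algorithm. The proof is in Appendix D.

## 6 Examples

### 6.1 Noise Schedules

Feng et al. (2023) tune increasing piecewise linear schedules with two free knots. Rescale them to run from $(0,0)$ to $(1,1)$, restrict their slopes to at most $3$, and use the supremum norm. Two such schedules whose knot coordinates differ by at most $r$ are within $4r$ of each other. Hence the covering dimension is at most $4$.

This family is not doubling. For $r<1/8$ and $t\in[1/4,3/4]$, let $s_t$ have knots $(t,t-r)$ and $(t+r,t+2r)$. It is within $r$ of the linear schedule. If $t'\ge t+r$, then $s_t(t')\ge t'$, while $s_{t'}(t')=t'-r$. A ball of radius $r$ therefore contains at least $1/(2r)$ schedules at mutual distance at least $r$.

Theorem 1 applies to the closure of this family. We do not claim that this particular family needs $\sqrt{\log T}$ batches.

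### 6.2 Hyperparameters of Decreasing Importance

Let $\mathcal Q=\prod_{j\ge0}[0,2^{-j}]$ with the supremum norm. This compact convex set models, for instance, the geometrically decaying coefficients of a schedule.

**Theorem 7.** *If $z\ge8$ and $n\ge27$, then $\log T_B(\mathcal Q,n)\ge\frac{n^2}{12B}-2$ for every $B$. This holds even if one unit of training reveals $\mu(x)$ exactly.*

On $\mathcal Q$, the level-by-level algorithm attains the rate $T^{-1/\kappa}$ with $O(\log T)$ batches. By Theorem 7, no algorithm attains any polynomial rate with $o(\log T)$ batches. The proof is in Appendix E.

## 7 Conclusion

The simple regret rate of BLiE extends to every compact metric space, but its $O(\log\log T)$ batch bound does not. Under finite covering dimension the right number is $\Theta(\sqrt{\log T})$, for both simple and cumulative regret. Without an entropy bound, the $O(\log T)$ batches of level-by-level refinement cannot be improved.

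## A Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* We first show that $v_k^*$ is kept whenever it is evaluated in a batch $i<B$. Its distance to $x^*$ is at most $r_k+\dots+r_n<2r_k$, so its observed loss is at most $\mu^*+3r_k$. Every node sorted no later than $v_k^*$ therefore has gap at most $4r_k$. The children of these nodes are distinct points of $V_{k+1}$ with gap at most $5r_k\le16r_{k+1}$. By admissibility there are at most $K_{k+1}$ of them, so $v_k^*$ is kept.

The first assertion holds for $i=1$ under either initialization. Assume it for some $i<B$. If $v_{n_i}^*$ is evaluated in batch $i$, it is kept, and $v_{n_{i+1}}^*\in F_{i+1}$. Otherwise $v_{n_i}^*$ is light and lies outside $F_i$, so $v_n^*\in U_i$. The first light node on the path has a parent that is heavy or is the root. This parent is kept, so $v_n^*\in U_{i+1}$.

For the size bounds, note that the kept nodes of level $k-1$ have at most $K_k$ children. This includes the root, because $S(16r_1)=\mathcal X$. The bound on $|F_i|$ follows. Also, at most $\sum_{k=1}^{n_i}K_k=Q_i/g_i$ light nodes have a kept parent, and each has at most $|U_i|/Q_i$ descendants in $U_i$. Thus $|U_{i+1}|\le|U_i|/g_i$. ∎

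*Proof of Theorem 1.* By Lemma 1, the last batch evaluates $v_n^*$, whose observed loss is at most $\mu^*+2r_n$. Hence $\Delta_{\widetilde x^*}\le3r_n$.

In a batch $i<B$, each level has at most $Q_i=O(g_i2^{zn_i})$ heavy nodes, since their sets of descendants are disjoint. The batch costs at most
$$2Q_i\sum_{k\le n_i}2^{\beta k}+2K_{n_i}2^{\beta n_i}=O(g_i2^{\kappa n_i})=O\big(g\,2^{\kappa n}2^{-\kappa(B-i)/2}\big).$$
These costs sum to $O(g2^{\kappa n})$. By the choice of $g$,
$$\prod_{i<B}g_i=g^{B-1}2^{\kappa B(B-1)/4}\ge R/g.$$
Hence $|U_B|\le g2^{zn}$, and the last batch also costs $O(g2^{\kappa n})$.

In the level-by-level version every $U_i$ is empty, and the cost is at most $\sum_{k\le n}2K_k2^{\beta k}=O(2^{\kappa n})$. Finally, $g=1$ whenever $\kappa B(B-1)/4\ge\log P_n(\mathcal X)$, which gives the batch bound. ∎

## B Proofs of Theorem 4 and Remark 1

*Proof of Theorem 4.* The upper bound follows from Theorem 1. For the lower bound, set
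$$\Lambda=64\kappa+48,\qquad\theta=\min\Big\{\frac1{20},\frac z{4\Lambda+8}\Big\},\qquad G(k)=\Lambda\theta^2k^p.$$
By (1), $\log P_n(\mathcal X_G)=O(n^p)$. Write $u=n^{p/2}\le n$. Since $T_B$ is nonincreasing in $B$, it suffices to treat $B=\lceil\theta u\rceil$.

For large $n$ we have $B\le2\theta u$ and $k=n-5-4B\in[n/2,n]$. Therefore
$$\Lambda\theta u/8\le G(k)/B\le\Lambda\theta u.$$
It follows that $G(k)/B+B+3\le zn/4+3\le zk$. Theorem 2(b) with $m=1$ now gives
$$\log T_B\ge\kappa n+\big(\Lambda/8-8\kappa-4\big)\theta u-5\kappa-8=\kappa n+2\theta u-5\kappa-8.$$
This is at least $\kappa n+\theta u$ for large $n$. ∎

*Proof of Remark 1.* When $z=0$, the argument of Lemma 1 shows two things. Every $v_k^*$ has at most $C_z$ children. Also, $v_k^*$ ranks among the best $\lfloor C_z\rfloor$ nodes of any evaluated subset of $V_k$ that contains it.

Put $\eta=\beta/(2\beta+2\log C_z)$ and start at the root. Given at most $C_z$ nodes at level $k<n$, let $k'=k+\lceil\eta(n-k)\rceil$. Evaluate those of their descendants at level $k'$ that are reached through nodes with at most $C_z$ children. Retain the best $\lfloor C_z\rfloor$, and repeat.

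The path $v^*$ survives, and level $n$ is reached in $O(\log n)$ batches. The best leaf then has gap at most $3r_n$. The batch that starts at level $k$ costs at most
$$2C_z^{1+k'-k}2^{\beta k'}=O\big(2^{\beta n-\beta(n-k)/2}\big),$$
and these costs sum to $O(2^{\beta n})$. ∎

## C Proof of Theorem 5

Take $\mu(x)=\rho(x,o)$ and $\ell(x,t)=\mu(x)$. The set $S(16r_l)$ consists of the points of scale at least $l-4$. The first two counts in the proof of Lemma 2 show that the instance is admissible.

Let $h=\lceil2(D-z)/z\rceil$ and $s=4h+5$. Since $sB\le n/2$, some batch has $k_i-k_{i-1}\ge s$. Take the last such batch, so that $k_i\ge n-sB\ge n/2$. Put $k=k_i-s\ge k_{i-1}$.

All points of scale $k$ survive until batch $i$. Indeed, in an earlier batch $j$, a cell containing such a point has loss at most $r_k+r_{k_j}\le2r_{k_j}$, and the best loss is nonnegative.

For large $n$ we have $A_{k,h}\ge1$, so the number of points of type $(k,h)$ is
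$$A_{k,h}b_{k,h}^{h+1}\ge2^{Dk-2h-1}.$$
Their mutual distances are at least $2^{-k-4(h+1)}=2r_{k_i}$, so in batch $i$ they lie in different cells. Training one arm in each of these cells costs at least $c\,2^{(D+\beta)k_i}\ge c\,2^{(D+\beta)(n-sB)}$. ∎

## D Proof of Theorem 6

Here $\kappa=z+2$.

**Upper bound.** Put $n=\lceil\kappa^{-1}\log(T/\log T)\rceil$ and $H=\log P_n(\mathcal X)=O(\log T)$. Evaluate a node of level $k$ by averaging $\lceil4^{k+1}\ln(2T)\rceil$ fresh pulls. The error exceeds $r_k$ with conditional probability at most $2(2T)^{-2}$. So all completed evaluations are accurate with probability at least $1-1/T$. Gaps are at most $1$, so the complementary event adds at most $1$ to the expected regret. We work on the accurate event, and stop whenever the horizon ends.

The algorithm runs in stages. Let $j_0=n$. If $j_{s-1}>1+\sqrt H$, set $j_s=\lceil j_{s-1}/2\rceil$ and call stage $s$ *long*. Otherwise set $j_s=j_{s-1}-1$ and call it *short*. End when $j_s=0$, and write $k_s=n-j_s$.

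Starting from $X_0=\mathcal X$, we maintain compact sets with
$$x^*\in X_s\subseteq S(7r_{k_s}).$$
The restriction of $\mu$ to such a set is admissible. Stage $s$ runs BHE on $X_{s-1}$ with depth $k_s$. With $r=r_{k_s}$, it retains the leaves of the last batch whose observed loss is within $3r$ of the smallest. Then $X_s$ is the set of points of $X_{s-1}$ within $r$ of a retained leaf.

The leaf $v_{k_s}^*$ has observed loss at most $\mu^*+2r$, and no observed loss is below $\mu^*-r$. So this leaf is retained, and every retained leaf has gap at most $6r$. This proves the invariant.

A long stage uses $\min\{k_s,\,1+\lfloor2H/(zj_s)\rfloor\}$ batches, with the level-by-level version if this number is $k_s$. By Theorem 1 it makes $O(2^{\kappa k_s+zj_s/2}\log T)$ pulls. Each has gap at most $7r_{k_{s-1}}\le7\cdot2^{-n+2j_s}$. The regret of the stage is therefore
$$O\big(2^{(z+1)n-zj_s/2}\log T\big).$$

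In a short stage, $X_{s-1}\subseteq S(14r_{k_s})$, so $P_{k_s}(X_{s-1})\le K_{k_s}$. The stage uses one batch, and its regret is $O(2^{(z+1)(n-j_s)}\log T)$.

A final batch spends the remaining pulls on any arm of the last set $X_s$. The $j_s$ are distinct integers, so the total regret is
$$O\big(2^{(z+1)n}\log T+T2^{-n}\big),$$
which is the stated bound.

In long stages, $\sqrt H/2\le j_s\le\frac23j_{s-1}$. There are $O(\log n)$ of them, and their values $H/j_s$ sum to $O(\sqrt H)$. There are at most $1+\sqrt H$ short stages. The number of batches is $O(\sqrt H+\log n)=O(\sqrt{\log T})$.

**Lower bound.** Suppose an algorithm with $B\le c\sqrt{\log T}$ batches has expected regret below $T^{1-1/\kappa}2^{\sqrt{\log T}}$ on every admissible instance. Put
$$n=\big\lfloor\kappa^{-1}\log T-\sqrt{\log T}\big\rfloor-2.$$
The arm pulled at a uniformly random time has expected gap at most $2^{-n}/4$. Hence $T\ge T_B(\mathcal X^D,n)$. For large $T$ we have $n\ge\log T/(2\kappa)$, and Theorem 3 yields
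$$\log T\ge\log T+\Big(\frac{D-z}{2\kappa c}-\kappa-C'c\Big)\sqrt{\log T}-O(1).$$
This is false when $c$ is small and $T$ is large. ∎

## E Proof of Theorem 7

Put $k=\lfloor n/2\rfloor-4\ge n/3$, $m=\lfloor n/(4B)\rfloor$, $h=mB+1$ and $\delta_j=2^{-k}4^{-j}$. Identify a word $(\sigma_1,\dots,\sigma_h)$, whose letters lie in $\{0,1\}^k$, with the point $\sum_j2\delta_j\sigma_j$ supported on the first $k$ coordinates of $\mathcal Q$. Let $Y$ be the set of these points.

Let $u(y,y')=\delta_j$ if the words first differ at position $j$, and let $u(y,y)=0$. Then $u$ is an ultrametric. Since $\sum_{j'>j}\delta_{j'}\le\delta_j/3$,
$$u(y,y')\le\|y-y'\|\le3u(y,y').$$

For $w\in Y$, define the $1$-Lipschitz function
$$\mu_w(x)=\min_{y\in Y}\max\{\|x-y\|,\,u(y,w)/2\},$$
whose minimum is $0$. Let $y_x$ be a nearest point of $Y$ to $x$, chosen independently of $w$. We claim that
$$\mu_w(x)=\max\{\|x-y_x\|,\,u(y_x,w)/2\}.\tag{3}$$
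Taking $y=y_x$ gives one inequality. For the other, every $y$ has $\|x-y\|\ge\|x-y_x\|$. If moreover $u(y,w)<u(y_x,w)$, then the ultrametric property gives $u(y_x,w)=u(y_x,y)\le\|y_x-y\|\le2\|x-y\|$. This proves (3).

By (3), $\|x-w\|\le7\mu_w(x)$. So $S(16r_l)$ lies in a box of side $224r_l$. Only the first $l$ coordinates can vary by more than $r_l$, and hence $P_l(S(16r_l))\le224^l\le2^{8l}$. The instance is admissible.

Draw $w$ uniformly, and suppose the algorithm makes $T\le2^{k(m+1)}/4$ exact evaluations. Censor batch $i$ by replacing $u(y_x,w)$ in (3) with $\max\{\delta_{im+1},u(y_x,w)\}$. The censored answers depend only on the first $im$ letters of $w$. An answer changes only if $y_x$ matches the first $im+1$ letters. As in Lemma 3, this has probability at most $2^{-k(m+1)}$ for each query of the censored run. The true and censored runs therefore differ with probability at most $1/4$.

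The output $x$ of the censored run is independent of the last letter of $w$, so $y_x=w$ with probability at most $2^{-k}\le1/4$. With probability at least $1/2$, the true output thus has $y_x\ne w$. By (3), its gap is then at least
$$\delta_h/2=2^{-k-2mB-3}>2^{-n}.$$
Consequently $\log T_B(\mathcal Q,n)\ge k(m+1)-2\ge n^2/(12B)-2$. ∎
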